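# The Price of an Unknown Gain in Hierarchical Average-Reward Linearly-solvable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical average-reward Linearly-solvable Markov Decision Processes (LMDPs), $N$ base value functions solve a subtask with $K$ states and $N\le K$ exits, but only for one value of the gain. We ask how many fixed functions are needed so that their linear combinations serve a whole interval of gains. Fix the relative accuracy, the temperature and the interval, and keep the interval bounded away from the best gain available inside the subtask. Then $\Omega(\sqrt{KN})$ functions are necessary for some subtasks, and $O(\sqrt{KN\log K})$ suffice for all. If the functions must be base solutions at preselected gains, $\Omega(K/\log^2K)$ can be necessary. For one exit we also find the leading constant at high accuracy. Finally, we show that storing too few functions can force a loss in average reward.

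## 1 Introduction

Hierarchical reinforcement learning is most useful when a subtask can be solved once and reused. First-exit LMDPs [19] allow this exactly. A subtask with $N$ exits has $N$ base value functions, and its solution for any exit values is a linear combination of them [20, 8].

Infante, Jonsson and Gómez [9] carry this decomposition over to the average-reward setting. There the gain $\rho$ of the whole problem is subtracted from every reward of the subtask. The base functions therefore depend on the surroundings of the subtask, and both algorithms in [9] recompute them as the gain estimate changes. A library of $O(N)$ functions that worked for all gains would remove this step and restore reuse across problems.

In this paper we show that no such library exists in general. We also show that the worst-case size is about the geometric mean of the number of exits $N$ and the number of states $K$. Our contributions are the following. In the first three we fix the relative error $\varepsilon\le1/2$, the temperature and the length of the gain interval, and we keep the interval a fixed distance above the best gain available inside the subtask.

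- **A lower bound.** Some subtasks need $\Omega(\sqrt{KN})$ functions, even when the functions are arbitrary and the coefficients may be negative (Theorem 1).
- **A nearly matching construction.** Every subtask, with or without cycles, has a library of $O(\sqrt{KN\log K})$ nonnegative functions (Theorem 8). With a further logarithmic factor, the coefficients come from a linear system in at most $N$ unknowns (Corollary 11).
- **A separation.** Solving the base LMDPs on a grid of gains, however the grid is chosen, can require $\Omega(K/\log^2K)$ functions (Theorem 2).
- **A sharp constant.** For one exit, the bounds agree asymptotically over a wide range of small $\varepsilon$, with leading constant $\sqrt2/\pi$ (Corollary 7).
- **Bounds for control.** For acyclic subtasks and rewards in $[-1,0]$, losing at most a small $\delta$ in gain takes $\Theta(N/\delta)$ functions in the worst case over $K$. At fixed temperature, $\Omega(N/\sqrt\delta)$ are already needed on subtasks of polynomial size (Theorem 3).

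We know of no earlier bounds for this question beyond the immediate ones, $N$ and $K$.

## 2 Related work

Compositionality of LMDPs is due to Todorov [20] and has been used for hierarchies in [12, 18, 8, 9]. The terminal representation of Esterhuysen and Jonsson [6] collects the base functions in one matrix. In these works composition varies the terminal rewards and keeps the interior rewards fixed. Policy caches for ordinary MDPs [17, 7, 16] share our goal of solving a region before its context is known, but do not compose values linearly.

Mathematically, we seek a small subspace for a parametric linear system. Results such as [13, 11] measure the error in a norm. An LMDP policy depends on ratios of entries that may be exponentially small, so we need small relative error in every entry. Liu et al. [15] observe empirically that PageRank vectors for many damping factors lie close to a small subspace. Aggarwal and Alman [1] determine the polynomial degree needed to approximate an exponential with additive error.

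Several of our tools are borrowed. Lemma 5 applies the trapezoidal rule [21] to the Gaussian integral behind positive random features [5]. Bounding a Gaussian Toeplitz matrix through its symbol is classical [2]. The loop-erasure formula is standard [14], and Lemma 6 is a form of the matrix-forest theorem [4]. Hitting long paths with random hubs goes back to Ullman and Yannakakis [22], and Jeh and Widom [10] split walks at hubs. The subtask in Theorem 3 is modelled on Charnov's foraging problem [3].

## 3 Background

### 3.1 Average-reward LMDPs

An average-reward LMDP (ALMDP) has finitely many states, passive dynamics $\mathcal P$, rewards $\mathcal R$ and an inverse temperature $\eta>0$. In state $s$, a policy $\pi$ earns $\mathcal R(s)-\eta^{-1}\mathrm{KL}(\pi(\cdot|s)\,\|\,\mathcal P(\cdot|s))$ in expectation.

Let $M(s,s')=e^{\eta\mathcal R(s)}\mathcal P(s'|s)$. In a communicating ALMDP, the optimal gain $\rho$ and the exponentiated value $z>0$ form the Perron eigenpair of $M$ [19, 9]:
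$$Mz=\Gamma z,\qquad \Gamma=e^{\eta\rho}.$$

The *greedy policy* of a positive vector $\hat z$ is $\pi(s'|s)\propto\mathcal P(s'|s)\hat z(s')$. With $\hat v=\eta^{-1}\log\hat z$, its expected reward in $s$ plus $\mathbb E\,\hat v(s')$ equals $\eta^{-1}\log(M\hat z)(s)$. Summing along a trajectory gives
$$M\hat z\ge e^{\eta\hat\rho}\hat z\quad\Longrightarrow\quad\text{the greedy policy of $\hat z$ has gain at least }\hat\rho.\tag{1}$$

### 3.2 Subtasks and base LMDPs

A *subtask* consists of a set $\mathcal S$ of $K$ states, a set $\mathcal T=\{\tau_1,\dots,\tau_N\}$ of exits, and the dynamics and rewards on $\mathcal S$. We assume that $N\le K$ and that every state can reach an exit.

Let $A$ and $B$ be the $\mathcal S\times\mathcal S$ and $\mathcal S\times\mathcal T$ blocks of $M$, and let $r$ be the spectral radius of $A$. The *internal gain* $\rho_0=\eta^{-1}\log r$ is the best gain available without leaving $\mathcal S$. It is $-\infty$ for acyclic subtasks. For $\rho>\rho_0$ define
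$$Z_\rho=(\Gamma\,\mathrm{Id}-A)^{-1}B.$$
The columns $z^1_\rho,\dots,z^N_\rho$ are the solutions of the base LMDPs of [9].

Suppose the subtask lies in a communicating ALMDP with optimal gain $\rho$ and exit values $w_k=z(\tau_k)$. Then $\rho>\rho_0$, because $A$ is a proper principal submatrix of an irreducible matrix, and $z=Z_\rho w$ on $\mathcal S$.

## 4 Gain-independent Libraries

Fix an interval of gains $I=[\rho_-,\rho_+]$ with $\rho_0<\rho_-<\rho_+$.

**Definition 1.** A *library* is a finite set $\Phi$ of real functions on $\mathcal S$. It is *$\varepsilon$-accurate* on $I$ if for every $\rho\in I$ and $w\in\mathbb R^N_{>0}$, some $\hat z\in\operatorname{span}\Phi$ satisfies
$$|\hat z(s)-(Z_\rho w)(s)|\le\varepsilon\,(Z_\rho w)(s)\qquad\forall s\in\mathcal S.$$
It is *positive* if its functions are nonnegative and the coefficients can be taken nonnegative.

This amounts to a uniform additive error in the value $v=\eta^{-1}\log z$. By (1), the resulting greedy policy loses at most $\eta^{-1}\log\frac{1+\varepsilon}{1-\varepsilon}$ in gain. The $K$ unit vectors always form an exact positive library, which is the flat representation.

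Our bounds depend on $I$ through
$$\Delta=\eta(\rho_+-\rho_-),\qquad\gamma=\min\{1,\eta(\rho_--\rho_0)\},\qquad\Lambda=\log\frac{e^{\eta\rho_+}-r}{e^{\eta\rho_-}-r}.$$
These satisfy $\Delta\le\Lambda\le\Delta+\log(2/\gamma)$. For acyclic subtasks, $\gamma=1$ and $\Lambda=\Delta$.

*Example 1.* The *corridor subtask* has $K=NH$ states $(k,t)$ with $1\le k\le N$ and $1\le t\le H$. All rewards are $0$. State $(k,t)$ stays put with probability $p<1$ and otherwise moves to $(k,t-1)$, where $(k,0)=\tau_k$. Here $r=p$, the function $z_\rho^k$ vanishes off corridor $k$, and
$$z^k_\rho(k,t)=\Big(\frac{1-p}{\Gamma-p}\Big)^t.\tag{2}$$

If $I\subset(-1,0)$, every pair $(\rho,w)$ in Definition 1 occurs in a communicating ALMDP with rewards in $[-1,0]$. To see this, add a restart state $o$ with reward $\rho$ that moves uniformly to the states $(k,H)$, and let $z(o)$ be the mean of $Z_\rho w$ over those states. Join $\tau_k$ to $o$ by a deterministic path of $n_k$ states, starting with $\tau_k$, each with reward $\rho+\log(w_k/z(o))/(\eta n_k)$. For large $n_k$ these rewards lie in $[-1,0]$. The vector $Z_\rho w$ then extends to a positive eigenvector with eigenvalue $\Gamma$ and exit values $w$, which must be the Perron vector.

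## 5 Lower Bounds

### 5.1 Arbitrary libraries

**Theorem 1.** *Let $0<\varepsilon<1$. Every library that is $\varepsilon$-accurate on $I$ for the corridor subtask has size at least*
$$\left(\frac1K+\frac{\pi}{\sqrt{2KN\Lambda\log(1/\varepsilon)}}\right)^{-1}.$$
*In particular, an exact library has size at least $K$.*

*Proof.* By (2), $z_\rho^k(k,t)=e^{ty}$, where $y$ ranges over an interval $[y_0,y_0+\Lambda]$ as $\rho$ ranges over $I$. Set
$$d=\left\lceil\pi\sqrt{\frac{H}{2\Lambda\log(1/\varepsilon)}}\,\right\rceil,\qquad n=\lceil H/d\rceil,\qquad b=\frac{d^2\Lambda}{H}\ge\frac{\pi^2}{2\log(1/\varepsilon)}.$$
For $0\le i,j<n$ let $t_i=1+id\le H$ and $y_j=y_0+j\Lambda d/H\le y_0+\Lambda$. Positive row and column scalings turn the matrix $(e^{t_iy_j})$ into $(e^{bij})$, and then into
$$G=\big(e^{-b(i-j)^2/2}\big)_{0\le i,j<n}.$$

This Toeplitz matrix has symbol $f(\xi)=\sum_{l\in\mathbb Z}e^{-bl^2/2}\cos(l\xi)$. For $|\xi|\le\pi$, Poisson summation gives
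$$f(\xi)=\sqrt{2\pi/b}\;e^{-\xi^2/(2b)}\sum_{l\in\mathbb Z}e^{-2\pi^2l^2/b}\cosh(2\pi l\xi/b)\ge e^{-\pi^2/(2b)}f(0)\ge\varepsilon f(0).$$
Hence the least eigenvalue of $G$ is at least $\varepsilon f(0)$. Every row sum of $G$ is less than $f(0)$, so $\|G\|_2<f(0)$. If $|E|\le\varepsilon G$ entrywise, then $\|E\|_2\le\varepsilon\|G\|_2$, and therefore
$$\sigma_{\min}(G+E)\ge\varepsilon\,(f(0)-\|G\|_2)>0.\tag{3}$$

For each pair $(k,j)$, take the gain corresponding to $y_j$, set $w_k=1$, and set all other exit values to $\zeta>0$. Restrict the library's $Nn$ approximations to the $Nn$ states $(k',t_i)$, and apply the scalings above. The resulting square matrix has diagonal blocks of the form $G+E$ and off-diagonal blocks of size $O(\zeta)$. By (3) it is nonsingular for small $\zeta$.

Thus $|\Phi|\ge Nn\ge K/d$. Bounding the ceiling in $d$ by one plus its argument gives the claim. ∎

### 5.2 Libraries of base LMDPs

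The obvious way to build a library is to solve base LMDPs at several gains. Call each function $z^k_\rho$ a *snapshot*. Its gain need not lie in $I$.

**Theorem 2.** *For the corridor subtask with $p=0$, every library of snapshots that is $\frac12$-accurate on $I$ has size at least*
$$\frac{K}{1+4\Delta^{-1}\log^2(4K/N)}.$$

*Proof.* Fix a corridor. The snapshots that do not vanish on it are $t\mapsto e^{-x_jt}$ for $j=1,\dots,n$, and accuracy forces $n\ge1$. It suffices to show that $n\ge H/(1+4\Delta^{-1}\log^2(4H))$.

We first pick a gain far from the snapshots. Let $X$ be the set of $x\in\eta I$ at distance at least $\Delta/(4n)$ from every $x_j$. Its measure is between $\Delta/2$ and $\Delta$, and
$$\int_X\frac{dx}{|x-x_j|}\le2\int_{\Delta/(4n)}^{\Delta/(4n)+\Delta/2}\frac{du}u\le2\log(4n).$$
So for some $x\in X$, the differences $y_j=x-x_j$ satisfy $\sum_j1/|y_j|\le4n\log(4n)/\Delta$. Accuracy at the gain $x/\eta$ gives real coefficients $\alpha_j$ such that
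$$\psi(t)=1-\sum_j\alpha_je^{y_jt}\quad\text{satisfies}\quad|\psi(t)|\le\tfrac12\quad\text{for }t=1,\dots,H.$$

Let $d_j=\lceil\log(4n)/|y_j|\rceil$ and define the commuting operators
$$(D_j\psi)(t)=\frac{\psi(t+d_j)-e^{y_jd_j}\psi(t)}{1-e^{y_jd_j}}.$$
The operator $D_j$ fixes constants and annihilates $e^{y_jt}$, so $(D_1\cdots D_n\psi)(1)=1$. The absolute values of its two coefficients sum to at most $\frac{4n+1}{4n-1}$, and $\big(\frac{4n+1}{4n-1}\big)^n\le\frac53$.

If $\sum_jd_j\le H-1$, only values of $\psi$ on $\{1,\dots,H\}$ are involved, and we would get $1\le\frac56$. Hence
$$H\le\sum_jd_j\le n\big(1+4\Delta^{-1}\log^2(4n)\big).$$
This gives the claim when $n\le H$, and the claim is trivial when $n>H$. ∎

### 5.3 Loss in average reward

An inaccurate library might still yield good policies, so we now bound the gain directly. A policy is *drawn from* $\Phi$ if, on $\mathcal S$, it is greedy for a positive vector whose restriction to $\mathcal S$ lies in $\operatorname{span}\Phi$. Outside $\mathcal S$ it is unrestricted. Its *loss* is the optimal gain minus its own gain.

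**Theorem 3.** *Let $N\ge1$, $n\ge2$ and $\eta>0$. For each of the two cases*

*(a) $\delta=1/(192n^2)$ and $K=O\big(Nn\,(1+n\log(Nn)/\eta)\big)$,*

*(b) $\delta=1/(144n)$ and $K=O\big(N2^n(1+n\log(Nn)/\eta)\big)$,*

*there is an acyclic subtask with $K$ states and $N$ exits with the following property. For every library of size less than $Nn$, the subtask lies in some communicating unichain ALMDP with rewards in $[-1,0]$ in which every policy drawn from the library loses at least $\delta$.*

*Conversely, every subtask has a library of $Nn$ snapshots that achieves loss at most $(\rho_+-\rho_-)/n$ in every communicating ALMDP that contains the subtask and has optimal gain in $I$.*

*Proof.* Take integers $0=t_0<t_1<\dots<t_n$ and $\kappa\in(0,1]$ such that
$$\frac{|t_i-t_j|}{t_i+t_j}\ge\kappa\quad(1\le i<j\le n),\qquad t_1\ge\frac{24\,n\log(Nn)}{\eta\kappa}.\tag{4}$$

*The subtask.* There are $N$ deterministic corridors of length $t_n$. State $(k,t)$ has reward $-(i-1)/(2n)$ when $t_{i-1}<t\le t_i$. An entry state $o$ has reward $0$ and moves uniformly to the $Nn$ *doors* $(k,t_i)$.

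Put $\rho_i=-(2i-1)/(4n)$ for $1\le i\le n$. Rewards at positions $t\le t_i$ are at least $\rho_i+1/(4n)$. Rewards at positions $t>t_i$ are at most $\rho_i-1/(4n)$.

*The ALMDPs.* We build one ALMDP for each door $(k,t_i)$, which we call its intended door. Exit $\tau_k$ starts a deterministic path of $t_i+1$ states back to $o$. Their rewards are $2\rho_i-\mathcal R(s)\in[-1,0]$, where $s$ runs over $o,(k,t_i),\dots,(k,1)$. Every other exit starts a path of $4(t_n+1)$ states with reward $-1$ back to $o$. All states are reachable from $o$ and all cycles pass through $o$, so the ALMDP is communicating and unichain.

The intended cycle has length $L=2t_i+2$ and mean state reward $\rho_i$. The cycle through another door $(k,t_j)$ has length $t_i+t_j+2\le2(t_i+t_j)$. Its total reward falls short of $\rho_i$ times its length by at least $|t_i-t_j|/(4n)$. Cycles through other corridors have mean reward at most $-4/5$. So every unintended cycle has length at least $L/2$ and mean reward at most $\rho_i-\kappa/(8n)$.

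Suppose a policy picks the intended door with probability at most $1/2$. It then spends at least a third of its time on unintended cycles. Control costs are nonnegative in expectation, so its gain is at most $\rho_i-\kappa/(24n)$. Always picking the intended door earns
$$\rho_i-\frac{\log(Nn)}{\eta L}\ge\rho_i-\frac\kappa{48n}$$
by (4). The first policy therefore loses at least $\kappa/(48n)$.

*The dimension.* Suppose that in each of the $Nn$ ALMDPs, some policy drawn from $\Phi$ loses less than this. Their door distributions form a stochastic matrix whose diagonal entries exceed $1/2$. This matrix is strictly diagonally dominant, hence nonsingular. Each row is the restriction to the doors of a vector in $\operatorname{span}\Phi$, so $|\Phi|\ge Nn$.

For (a), take $\kappa=1/(4n)$ and $t_i=(n+i)\lceil96n\log(Nn)/\eta\rceil$. For (b), take $\kappa=1/3$ and $t_i=2^{i-1}\lceil72n\log(Nn)/\eta\rceil$.

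*The converse.* Store the snapshots at the gains $\rho_-+j(\rho_+-\rho_-)/n$ for $0\le j<n$. Given an ALMDP with solution $(\rho,z)$ and exit values $w$, let $\hat\rho$ be the largest stored gain that is at most $\rho$. Put $\hat z=Z_{\hat\rho}w$ on $\mathcal S$ and $\hat z=z$ elsewhere, so that $\hat z\ge z$. Then $M\hat z=e^{\eta\hat\rho}\hat z$ on $\mathcal S$, and $M\hat z\ge e^{\eta\rho}\hat z$ elsewhere. Now apply (1). ∎

When all rewards lie in $[-1,0]$, so does the optimal gain. Case (b) and the converse thus give the worst-case size $\Theta(N/\delta)$ for acyclic subtasks.

## 6 Constructions

We now show that Theorem 1 is nearly tight. By Theorem 2, this requires functions other than snapshots.

In this section we index by $x=\eta\rho$ and write $x_0=\eta\rho_0$. A walk $\beta=(s_0,\dots,s_t)$ has weight
$$W_x(\beta)=e^{-xt}\prod_{i<t}M(s_i,s_{i+1}).$$
By the Neumann series, $z_x^k(s)$ is the total weight of the walks from $s$ that stay in $\mathcal S$ until they end at $\tau_k$.

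Let $\omega=(u_0,\dots,u_n)$ be a self-avoiding walk in $\mathcal S$. Let $F_\omega(x)$ be the total weight of the walks in $\mathcal S$ whose loop erasure is $\omega$. Cutting such a walk at its last visits to $u_0,u_1,\dots$ gives
$$F_\omega(x)=W_x(\omega)\prod_{i=0}^ng_{V_i,u_i}(x),\qquad V_i=\mathcal S\setminus\{u_0,\dots,u_{i-1}\}.\tag{5}$$
Here $g_{V,u}(x)=[(\mathrm{Id}-e^{-x}A_V)^{-1}]_{uu}$ is the total weight of the closed walks at $u$ within $V$, and $A_V$ is the principal submatrix of $A$ on $V$.

### 6.1 Few exits

**Theorem 4.** *Let $0<\varepsilon<1$ and $\lambda=\log(7/\varepsilon)$. Every subtask has a positive library that is $\varepsilon$-accurate on $I$ and has size at most*
$$N\Big(\frac{\sqrt{2K\Lambda\lambda}}\pi+\frac{2\lambda}\pi+3\Big).$$

The proof uses two lemmas. The first is proved in Appendix A.

**Lemma 5.** *Let $X,Y$ be intervals whose lengths have product $D>0$. Let $0<\varepsilon<1$ and $\lambda=\log(7/\varepsilon)$. There are at most $\sqrt{2D\lambda}/\pi+2\lambda/\pi+3$ pairs of explicit positive functions $a_j,b_j$ such that*
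$$(1-\varepsilon)e^{xy}\le\sum_ja_j(x)b_j(y)\le e^{xy}\qquad\forall x\in X,\ y\in Y.$$

**Lemma 6.** *There are numbers $c_i(s,k)\ge0$, independent of $\Gamma=e^x>r$, such that*
$$z^k_x(s)=\frac{\sum_{i=0}^{K-1}c_i(s,k)\,(\Gamma-r)^i}{\det(\Gamma\,\mathrm{Id}-A)}.$$

*Proof.* By Cramer's rule, $g_{V_i,u_i}=\Gamma\det(\Gamma\,\mathrm{Id}-A_{V_{i+1}})/\det(\Gamma\,\mathrm{Id}-A_{V_i})$. So the product in (5) telescopes. Summing over the self-avoiding walks $\omega=(u_0,\dots,u_n)$ that start at $s$ gives
$$z_x^k(s)=\sum_\omega W_0(\omega)\,M(u_n,\tau_k)\,\frac{\det(\Gamma\,\mathrm{Id}-A_{\mathcal S\setminus\omega})}{\det(\Gamma\,\mathrm{Id}-A)}.$$
For any $V\subseteq\mathcal S$,
$$\det(\Gamma\,\mathrm{Id}-A_V)=\sum_{V'\subseteq V}(\Gamma-r)^{|V\setminus V'|}\det(r\,\mathrm{Id}-A_{V'}).$$
The determinants on the right are nonnegative, because the characteristic polynomial of $A_{V'}$ is monic and has no real root above $r$. ∎

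*Proof of Theorem 4.* Apply Lemma 5 to $(\Gamma-r)^i=e^{i\log(\Gamma-r)}$. The variable $\log(\Gamma-r)$ lies in an interval of length $\Lambda$, and $i\in[0,K]$. Store the functions
$$\phi_{k,j}(s)=\sum_ic_i(s,k)\,b_j(i),$$
and give $\phi_{k,j}$ the positive coefficient $w_k\,a_j(\log(\Gamma-r))/\det(\Gamma\,\mathrm{Id}-A)$. All terms in Lemma 6 are nonnegative, so summing them preserves the relative error. ∎

Comparing Theorems 1 and 4 settles the case of one exit.

**Corollary 7.** *Suppose that $\varepsilon\to0$ and $\log(1/\varepsilon)=o(\min\{K\Lambda,K/\Lambda\})$. Over subtasks with one exit and parameters $K$ and $\Lambda$, the worst-case size of a smallest $\varepsilon$-accurate library is*
$$\Big(\frac{\sqrt2}\pi+o(1)\Big)\sqrt{K\Lambda\log(1/\varepsilon)}.$$
*The same holds for positive libraries.*

### 6.2 Many exits

Theorem 4 treats the exits separately and pays about $N\sqrt K$. Sharing functions between exits reduces this to about $\sqrt{KN}$.

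**Theorem 8.** *Let $0<\varepsilon\le1/2$. Every subtask has a positive library that is $\varepsilon$-accurate on $I$ and has size*
$$O\Big(\big(\sqrt{1+\Delta}+\log(1/\gamma)\big)\sqrt{KN\log(K/\varepsilon)\log(1/\varepsilon)}\Big),$$
*where the implied constant is absolute.*

The idea is to treat $N$ random states as extra exits, which we call *hubs*. This at most doubles the number of exits, while a walk now ends after seeing about $K/N$ distinct states. The difficulty is that a walk can circle among a few states for a long time. Lemma 9 controls this.

We may assume $\Delta\le K$, since otherwise the unit vectors meet the bound. Cover $\eta I$ by *blocks* $J$, each with a scale $\sigma$:

- $J=[x_0+2^i\gamma,\;x_0+2^{i+1}\gamma]$ with $\sigma=2^{i-1}\gamma$, for each $i\ge0$ such that $2^i\gamma<1$;
- $J=[a,a+\Delta]$ with $\sigma=1/2$, where $a=\max\{\eta\rho_-,x_0+1\}$.

In every block, $\gamma/2\le\sigma\le1/2$ and $x-2\sigma\ge x_0$ for all $x\in J$. The ratio $\mu=|J|/\sigma$ is $2$ for blocks of the first kind and $2\Delta$ for the last block.

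Fix a block. Take $x\in J$, $w\ge0$, $z=Z_xw$ and a state $s$ with $z(s)>0$, and extend $z$ to the exits by $z(\tau_k)=w_k$. Let $S_0,\dots,S_T$ be the random walk from $s$ to an exit in which a walk $\beta$ ending at $\tau_k$ has probability $W_x(\beta)w_k/z(s)$. This is the Markov chain of the optimal policy.

**Lemma 9.** *The expected number of visits to any state of $\mathcal S$ is at most $1/\sigma$, so $\mathbb ET\le K/\sigma$. Moreover, for integers $h,t\ge1$,*
$$\Pr\big(T>t\text{ and }|\{S_0,\dots,S_t\}|\le h\big)\le\frac{4^hK}{e^{\sigma t}-1}.$$

*Proof.* Write $g_{V,u}=1/(1-f)$, where $f$ is the total weight of the first-return loops at $u$ within $V$. The function $f$ is convex, and $f<1$ on $(x_0,\infty)$. By monotone convergence, $f(x-2\sigma)\le1$.

Loops have length at least one, so $f(x)\le e^{-2\sigma}$. Convexity gives $f(x-\sigma)\le(1+f(x))/2$. Therefore
$$g_{V,u}(x)\le1/\sigma,\qquad g_{V,u}(x-\sigma)\le2g_{V,u}(x).\tag{6}$$

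The random walk begins with a given walk $\beta$ from $s$ to $u\in\mathcal S$ with probability $W_x(\beta)z(u)/z(s)$. Hence the expected number of visits to $u$ is $g_{\mathcal S,u}(x)$ times the probability of reaching $u$. This proves the first claim.

Let $E_t$ be the event in the second claim, defined in the same way for $t=0$. On $E_t$, the loop erasure $\omega$ of $S_0,\dots,S_t$ has at most $h$ states. For such $\omega$, (5) and (6) give
$$F_\omega(x-\sigma)\le(2e^\sigma)^hF_\omega(x)\le4^hF_\omega(x).$$
Let $u_\omega$ be the last state of $\omega$. Summing over self-avoiding walks from $s$,
$$\sum_{i\ge0}e^{\sigma i}\Pr(E_i)\le\sum_{|\omega|\le h}F_\omega(x-\sigma)\frac{z(u_\omega)}{z(s)}\le4^h\sum_\omega F_\omega(x)\frac{z(u_\omega)}{z(s)}=4^h\,\mathbb ET\le\frac{4^hK}\sigma.$$
The events $E_i$ decrease with $i$, so the left side is at least $\Pr(E_t)(e^{\sigma t}-1)/\sigma$. ∎

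Now set
$$\ell=\log(66K^4/\varepsilon),\qquad h=\lceil K\ell/N\rceil,\qquad\bar t=\lceil4h/\sigma\rceil.$$
Given a set of hubs $U\subseteq\mathcal S$, call the walk *bad* if $T>\bar t$ and none of $S_1,\dots,S_{\bar t}$ is a hub.

**Lemma 10.** *There is a set $U$ of at most $N$ hubs such that, for all $x\in J$, $w>0$ and $s\in\mathcal S$, the walk is bad with probability at most $\varepsilon/2$.*

*Proof.* The law for a general $w$ is a mixture of the laws for the unit vectors $w=e_k$ with $z_x^k(s)>0$. It suffices to treat those.

Draw $N$ hubs independently and uniformly from $\mathcal S$, and fix $(s,k,x)$. Since $h\ge\ell\ge\log K$, Lemma 9 gives
$$\Pr(E_{\bar t})\le\frac{4^he^h}{e^{4h}-1}\le e^{-h}\le e^{-\ell}.$$
If $T>\bar t$ and $E_{\bar t}$ fails, then $S_1,\dots,S_{\bar t}$ contain at least $h$ distinct states. The hubs miss all of them with probability at most $e^{-hN/K}\le e^{-\ell}$. So the probability of a bad walk, averaged over $U$, is at most $2e^{-\ell}$.

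Take a grid in $J$ with spacing $\sigma/K$, starting at the left endpoint. It has at most $1+K\mu\le3K^2$ points, so there are at most $3K^4$ triples $(s,k,x')$ with $x'$ on the grid. The sum of their bad probabilities has mean at most $6K^4e^{-\ell}=\varepsilon/11$. Fix a set $U$ for which this sum is at most $2\varepsilon/11$. A random $U$ qualifies with probability at least $1/2$.

For $x\in J$, choose a grid point with $x'\le x\le x'+\sigma/K$. The total weight of the bad walks at $x$ is at most their total weight at $x'$. By Jensen's inequality and Lemma 9,
$$z^k_x(s)/z^k_{x'}(s)=\mathbb E_{x'}\,e^{-(x-x')T}\ge e^{-1}.$$
The bad probability at $x$ is therefore at most $2e\varepsilon/11<\varepsilon/2$. ∎

*Proof of Theorem 8.* For $u\in U\cup\mathcal T$, let $c_t(s,u)$ be the total $W_0$-weight of the walks of length $t$ from $s$ to $u$ whose intermediate states lie in $\mathcal S\setminus U$. Cut each walk that is not bad at its first visit to $U\cup\mathcal T$ after time $0$. Lemma 10 gives
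$$(1-\varepsilon/2)\,z(s)\le\sum_{u\in U\cup\mathcal T}\sum_{t=1}^{\bar t}c_t(s,u)\,e^{-xt}z(u)\le z(s).$$

Apply Lemma 5 with error $\varepsilon/2$ to $e^{(-x)t}$ on $(-J)\times[0,\bar t]$. Here $D=|J|\,\bar t\le5h\mu$. Define
$$\phi_{u,j}(s)=\sum_{t=1}^{\bar t}c_t(s,u)\,b_j(t),\qquad\widehat W_x(s,u)=\sum_ja_j(-x)\,\phi_{u,j}(s).$$
Then
$$(1-\varepsilon)\,z(s)\le\sum_{u\in U\cup\mathcal T}\widehat W_x(s,u)\,z(u)\le z(s).\tag{7}$$
The functions $\phi_{u,j}$ depend on neither $x$ nor $w$. They form a positive $\varepsilon$-accurate library for the block, with coefficients $a_j(-x)z(u)$.

It remains to count them. Let $\lambda=\log(14/\varepsilon)\le\ell$. Since $h\le2K\ell/N$ and $N\le K$, their number is
$$O\big(N(\sqrt{h\mu\lambda}+\lambda)\big)=O\big(\sqrt{(1+\mu)KN\ell\lambda}\big).$$
There are $\lceil\log_2(1/\gamma)\rceil$ blocks with $\mu=2$ and one with $\mu=2\Delta$. The union of their libraries has the stated size. ∎

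The coefficients above involve the unknown values $z(u)$ at the hubs. These can be approximated from the library itself.

**Corollary 11.** *Let $\Delta\le K$ and take the library just constructed. Given $\rho\in I$ and $w>0$, one linear system in at most $N$ unknowns yields the coefficients of a vector $\hat z$ with*
$$(1-3N\varepsilon/\gamma)\,Z_\rho w\le\hat z\le Z_\rho w.$$
*The system uses the library only through its values at the hubs.*

*Proof.* Use a block that contains $x=\eta\rho$. Set $\hat z=w$ on $\mathcal T$ and impose
$$\hat z(s)=\sum_{u\in U\cup\mathcal T}\widehat W_x(s,u)\,\hat z(u).$$
For $s\in U$ this is the linear system. For the other states it defines $\hat z$ as a combination of the library.

Let $Q(s,u)=\widehat W_x(s,u)z(u)/z(s)$. This is at most the probability that the optimal chain started at $s$ next visits $U\cup\mathcal T$ at $u$. By (7), every row of $Q$ sums to at least $1-\varepsilon$. So $Q$ is the optimal chain observed on $U\cup\mathcal T$ and killed with probability at most $\varepsilon$ per observed step.

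The hubs are transient, so the system has a unique solution, and $\hat z(s)/z(s)$ is the probability of reaching $\mathcal T$ without being killed. By Lemma 9, the expected number of observed steps is at most $1+N/\sigma\le3N/\gamma$. ∎

Building the library with error $\varepsilon\gamma/(3N)$ restores accuracy $\varepsilon$ and changes only the logarithmic factors. A search over gains in $I$, such as the binary search of [9], can then evaluate the subtask to relative error $\varepsilon$ without solving it again.

## 7 Conclusion

The dependence of the base LMDPs on the gain can be removed approximately. For a fixed range of gains above the internal gain, the worst-case cost is an increase from $N$ to about $\sqrt{KN}$ stored functions. Exact composition can require all $K$ dimensions, and a grid of base LMDPs can require nearly as many.

Our lower bounds concern linear composition of exponentiated values and do not restrict nonlinear representations. Our constructions assume a known model of the subtask.

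Some gaps remain. With many exits, Theorems 1 and 8 differ by a factor $\sqrt{\log(K/\varepsilon)}$ when $\Delta$ and $\gamma$ are fixed, and by a further $\sqrt{\log(1/\gamma)}$ as $\gamma\to0$. On subtasks of polynomial size, the number of functions needed for loss $\delta$ is known only to lie between the orders $N/\sqrt\delta$ and $N/\delta$.

## References

[1] A. Aggarwal and J. Alman. Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. arXiv:2205.06249, 2022.

[2] B. J. C. Baxter. Norm estimates for inverses of Toeplitz distance matrices. *J. Approximation Theory*, 1994.

[3] E. L. Charnov. Optimal foraging, the marginal value theorem. *Theoretical Population Biology*, 1976.

[4] P. Chebotarev and R. Agaev. Forest matrices around the Laplacian matrix. *Linear Algebra and its Applications*, 2002.

[5] K. Choromanski et al. Rethinking attention with Performers. *ICLR*, 2021.

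[6] A. Esterhuysen and A. Jonsson. The terminal representation in reinforcement learning. arXiv:2605.31289, 2026.

[7] M. Hauskrecht, N. Meuleau, L. P. Kaelbling, T. Dean and C. Boutilier. Hierarchical solution of Markov decision processes using macro-actions. *UAI*, 1998.

[8] G. Infante, A. Jonsson and V. Gómez. Globally optimal hierarchical reinforcement learning for linearly-solvable Markov decision processes. *AAAI*, 2022.

[9] G. Infante, A. Jonsson and V. Gómez. Hierarchical average-reward linearly-solvable Markov decision processes. *ECAI*, 2024. arXiv:2407.06690.

[10] G. Jeh and J. Widom. Scaling personalized web search. *WWW*, 2003.

[11] E. Jones and Y. Nakatsukasa. SubApSnap: Solving parameter-dependent linear systems with a snapshot and subsampling. arXiv:2510.04825, 2025.

[12] A. Jonsson and V. Gómez. Hierarchical linearly-solvable Markov decision problems. *ICAPS*, 2016.

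[13] D. Kressner and C. Tobler. Low-rank tensor Krylov subspace methods for parametrized linear systems. *SIAM J. Matrix Analysis and Applications*, 2011.

[14] G. F. Lawler and V. Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

[15] T. Liu, Y. Qian, X. Chen and X. Sun. Damping effect on PageRank distribution. arXiv:1806.00127, 2018.

[16] M. Nemecek and R. Parr. Policy caches with successor features. *ICML*, 2021.

[17] R. Parr. Flexible decomposition algorithms for weakly coupled Markov decision problems. *UAI*, 1998.

[18] A. M. Saxe, A. C. Earle and B. Rosman. Hierarchy through composition with multitask LMDPs. *ICML*, 2017.

[19] E. Todorov. Linearly-solvable Markov decision problems. *NIPS*, 2006.

[20] E. Todorov. Compositionality of optimal control laws. *NIPS*, 2009.

[21] L. N. Trefethen and J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Review*, 2014.

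[22] J. D. Ullman and M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM J. Computing*, 1991.

## A Proof of Lemma 5

Translating $x$ or $y$ multiplies $e^{xy}$ by positive factors that depend on one variable only. The map $(x,y)\mapsto(cx,y/c)$ leaves it unchanged. So we may take $X=Y=[0,\sqrt D]$.

Let $\varphi$ be the standard normal density. For every real $u$,
$$e^{xy}\,\varphi(u-x-y)=\varphi(u)\,e^{ux-x^2/2}\,e^{uy-y^2/2}.\tag{8}$$

Let $\xi=\pi\sqrt{2/\lambda}$. By Poisson summation, for every real $c$,
$$\Big|\,\xi\sum_{u\in\xi\mathbb Z}\varphi(u-c)-1\Big|\le2\sum_{l\ge1}e^{-\lambda l^2}\le3e^{-\lambda}.$$

Let $R=\sqrt{2\lambda}+\xi$, and keep only the nodes $u_j\in\xi\mathbb Z$ that lie in $[-R,\,2\sqrt D+R]$. For $c=x+y\in[0,2\sqrt D]$, the discarded nodes contribute at most $2\int_{\sqrt{2\lambda}}^\infty\varphi\le e^{-\lambda}$. Hence
$$1-4e^{-\lambda}\le\xi\sum_j\varphi(u_j-x-y)\le1+3e^{-\lambda}.$$

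Define
$$a_j(x)=\frac{\xi\,\varphi(u_j)}{1+3e^{-\lambda}}\,e^{u_jx-x^2/2},\qquad b_j(y)=e^{u_jy-y^2/2}.$$
By (8), the ratio $\sum_ja_j(x)b_j(y)/e^{xy}$ lies between $1-7e^{-\lambda}=1-\varepsilon$ and $1$. The number of nodes is at most
$$\frac{2\sqrt D+2R}{\xi}+1=\frac{\sqrt{2D\lambda}}\pi+\frac{2\lambda}\pi+3.\qquad∎$$
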